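# Complexity bounds for full-Newton step and other Hessian-only algorithms for LCCO

Claude

*Autonomous unpublished manuscript*

**Abstract** The full-Newton step algorithm of Achache and Goutali for linearly constrained convex optimization (LCCO) uses the gradient of the objective only at the starting point. Afterwards it evaluates nothing but Hessians. We study what this information can achieve when the objective satisfies a scaled Lipschitz condition with a fixed constant $M\ge1$, the starting point is the $\mu_0$-center, and Hessians are evaluated at strictly feasible points. For large $n$, and $\epsilon$ below a fixed fraction of the initial duality gap $n\mu_0$, every deterministic algorithm needs $\Omega(n^2\mu_0/\epsilon)$ evaluations to minimize the objective within $\epsilon$. The full-Newton step algorithm attains this bound with smaller, varying barrier updates. Hence its $O(\sqrt n\log\frac n\epsilon)$ bound for the complementarity product cannot be extended to the objective error by any choice of directions or steps. For randomized algorithms in a fixed large dimension, the optimal order in $\epsilon$ is $\epsilon^{-2/3}$.

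**Keywords** Linearly constrained convex optimization · Interior point methods · Full-Newton step · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C51 · 90C60

## 1 Introduction

Our subject is the linearly constrained convex optimization (LCCO) problem

$$(P)\quad \min f(x)\ \text{ s.t. } Ax=b,\ x\ge0,$$

together with its Wolfe dual

$$(D)\quad \max\,[\,b^Ty+f(x)-x^T\nabla f(x)\,]\ \text{ s.t. } A^Ty+z=\nabla f(x),\ z\ge0.$$

Here $f$ is smooth and convex, $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$. We write $f^*$ for the optimal value and call a feasible $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$.

Starting from the $\mu_0$-center, short-step interior point methods find an $\epsilon$-solution in $O(\sqrt n\log\frac{n\mu_0}\epsilon)$ iterations, provided that the Hessian of $f$ varies slowly in the metric of the logarithmic barrier. Conditions of this kind are due to Monteiro and Adler [7], Zhu [12], and Nesterov and Nemirovskii [9]; see also den Hertog et al. [4]. These methods evaluate the gradient at every iteration.

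Achache and Goutali [1] carried a full-Newton step algorithm over from quadratic objectives to all twice continuously differentiable convex ones. They proved that it reaches $x^Tz\le\epsilon$ in $O(\sqrt n\log\frac n\epsilon)$ iterations. However, $x^Tz$ is a duality gap only while the equality constraint of $(D)$ holds. That constraint is nonlinear, so their step need not preserve it. The violation is never corrected, because the iteration uses $\nabla^2f$ and never $\nabla f$.

This raises the question of how well *any* algorithm can solve $(P)$ from a central starting point and Hessians alone. We impose a differential form of the scaled Lipschitz condition with constant $M\ge1$, and we allow evaluations at arbitrary strictly feasible points. For fixed $M$, large $n$ and $\epsilon\le\mu_0$, we obtain the following bounds on the number of evaluations.

| Algorithms | Lower bound | Upper bound |
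|---|---|---|
| Deterministic | $\Omega(n^2\mu_0/\epsilon)$ | $O(n^2\mu_0/\epsilon)$ |
| Randomized | $\Omega(n(\mu_0/\epsilon)^{2/3})$ | $O(n^{3/2}(\mu_0/\epsilon)^{2/3})$ |

The first row is the main result. It holds for all $\epsilon\le cn\mu_0$, where $c>0$ is an absolute constant. Thus reaching the fraction $c$ of the initial duality gap already takes $\Theta(n)$ Hessians, against $O(\sqrt n)$ iterations with gradients. For $\epsilon\le c\sqrt n\mu_0$ we also determine the dependence on $M$: the deterministic complexity is $\Theta(Mn^2\mu_0/\epsilon)$. The upper bound is attained by the iteration of [1] with a different schedule of barrier updates.

We work in the black-box framework of Nemirovsky and Yudin [8]. The second-order lower bounds of Arjevani et al. [2], and the recent ones that count gradients and Hessians separately [10, 11], allow gradient evaluations. We know of no earlier bounds for the present model.

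The closest earlier results concern quadrature. Bakhvalov [3] showed that $N$ values of a univariate Lipschitz function determine its integral with optimal error of order $N^{-1}$, or $N^{-3/2}$ with randomization. This explains our exponents of $\epsilon$. Our randomized bounds adapt his random-sign argument and stratified sampling [5]. For the sharp factor $n^2$ we use a different, two-dimensional construction. It averages smoothed piecewise affine functions over those shifts of a triangulation that avoid the query points.

Section 2 describes the model and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives two examples for the algorithm of [1], and Section 6 concludes.

Products, quotients and square roots of vectors are taken coordinatewise. The all-one vector is $e$, the Euclidean norm is $\|\cdot\|$, and $D^jf(x)[\cdot]$ is the $j$-th derivative as a multilinear form. The letter $C$ denotes absolute constants that may change from line to line.

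## 2 Hessian-only algorithms for LCCO

Let $\mathcal F$ be the feasible set of $(P)$ and $\mathcal F^0=\{x\in\mathcal F:x>0\}$. Our problem class is defined by three assumptions.

**Assumption 1** The rows of $A$ are linearly independent.

**Assumption 2** A $\mu_0$-center is given, where $\mu_0>0$. That is, we know $(x^0,y^0,z^0)$ with

$$x^0\in\mathcal F^0,\qquad A^Ty^0+z^0=\nabla f(x^0),\qquad x^0z^0=\mu_0e.$$

**Assumption 3** The function $f$ is continuous on $\mathcal F$ and of class $C^3$ near $\mathcal F^0$. For a given $M\ge1$,

$$|D^3f(x)[h,h,u]|\le M\,\|u/x\|\;D^2f(x)[h,h]\qquad(x\in\mathcal F^0,\ h,u\in\mathbf R^n).\tag{1}$$

Condition (1) makes the Hessian positive semidefinite on $\mathcal F^0$, so $f$ is convex on $\mathcal F$. It holds with $M=1$ for both test objectives of [1], the entropy and a convex quadratic. For $u\in\mathcal F$, convexity gives $f(u)\ge f(x^0)+\mu_0(e^T(u/x^0)-n)$. Hence the level sets are compact and $f^*$ is attained.

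### 2.1 The information model

A *Hessian-only algorithm* receives $A,b,M,\epsilon$, the starting point and $f(x^0)$. It adaptively chooses points of $\mathcal F^0$, receives $\nabla^2f$ at each of them, and returns a point of $\mathcal F$. Its cost is the largest number of evaluations it may make. All other computation is free.

### 2.2 The Newton direction and the dual residual

At a point with $x,z>0$, the direction of [1] for the target $\mu$ is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=\nabla^2f(x)\Delta x,\qquad z\Delta x+x\Delta z=\mu e-xz.\tag{2}$$

A full step changes the dual residual $\nabla f(x)-A^Ty-z$ by

$$r=\nabla f(x+\Delta x)-\nabla f(x)-\nabla^2f(x)\Delta x.$$

We allow an estimate $\hat r$ of this vector to be added to $z$, according to one of three rules.

- **(H)** $\hat r=0$.
- **(R)** $\hat r=\frac1N\sum_{l=1}^N\big(\nabla^2f(x+\xi_l\Delta x)-\nabla^2f(x)\big)\Delta x$, with independent $\xi_l$ uniform on $[\frac{l-1}N,\frac lN]$.
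- **(G)** $\hat r=r$.

Rules (H) and (R) are Hessian-only. Rule (G) uses gradients and is included for comparison.

### 2.3 Algorithm

> **Input:** $\epsilon>0$; the $\mu_0$-center; updates $\theta_k\in(0,1)$; one of the three rules, with sample sizes $N_k$ under (R).
>
> Set $k:=0$. **While** $3n\mu_k>\epsilon$ **do**
>
> 1. Set $\mu_{k+1}:=(1-\theta_k)\mu_k$.
> 2. Solve (2) at $(x^k,y^k,z^k)$ with $\mu=\mu_{k+1}$, and form $\hat r^k$.
> 3. Set $x^{k+1}:=x^k+\Delta x$, $\ y^{k+1}:=y^k+\Delta y$, $\ z^{k+1}:=z^k+\Delta z+\hat r^k$, and increase $k$ by one.
>
> **Return** $x^k$.

**Fig. 1** Algorithm 2.3

With rule (H) and a constant $\theta$, these are the iterates of [1], whose first step from a center is zero.

## 3 Analysis of Algorithm 2.3

Let $K$ be the number of iterations and put $\rho_k=\|x^k(r^k-\hat r^k)\|$. By (2),

$$\nabla f(x^k)=A^Ty^k+z^k+\sum_{i<k}(r^i-\hat r^i).\tag{3}$$

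We begin with the error made in one step.

**Lemma 3.1** *Let $x\in\mathcal F^0$, $A\Delta x=0$ and $\|\Delta x/x\|\le\frac1{4M}$. Put $\Lambda=2M\,D^2f(x)[\Delta x,\Delta x]$. Then $\|xr\|\le\Lambda/2$, and $\|x\hat r\|\le\Lambda$ under each rule. Under (R), $\mathbf E\|x(r-\hat r)\|\le\Lambda N^{-3/2}$.*

*Proof* For $s\in[0,1]$ we have $x+s\Delta x\ge\frac34x$. By (1), the function $\varphi(s)=D^2f(x+s\Delta x)[\Delta x,\Delta x]$ satisfies $|\varphi'|\le\varphi/3$, so $\varphi(s)\le\frac32\varphi(0)$.

Let $\gamma(s)=x\,(\nabla^2f(x+s\Delta x)\Delta x)$. Applying (1) with $u=xv$ for unit vectors $v$ gives $\|\gamma'(s)\|\le\frac43M\varphi(s)\le\Lambda$. Now

$$xr=\int_0^1(\gamma(s)-\gamma(0))\,ds,\qquad\text{and under (R)}\qquad x\hat r=\frac1N\sum_l(\gamma(\xi_l)-\gamma(0)).$$

The first two bounds follow. Under (R), $x(r-\hat r)$ is a sum of $N$ independent centered vectors of norm at most $\Lambda/N^2$, which gives the third. □

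Next we show that the products $x^kz^k$ follow their targets.

**Lemma 3.2** *Let $\theta_0\le\dots\le\theta_{K-1}\le\frac1{12M\sqrt n}$. Then $x^k\in\mathcal F^0$ and $\|x^kz^k/\mu_k-e\|\le\frac1{12}$ for all $k\le K$. Moreover,*

$$\rho_k\le\tfrac54Mn\theta_k^2\mu_k\ \text{ under (H)},\qquad \mathbf E\rho_k\le\tfrac52Mn\theta_k^2\mu_kN_k^{-3/2}\ \text{ under (R)}.$$

*Proof* Put $s=\theta_k\sqrt n\le\frac1{12M}$ and drop the index $k$. Assume inductively that $\|xz/\mu-e\|\le s$, which is true at the start. Let $d_x=\sqrt{z/x}\,\Delta x$ and $d_z=\sqrt{x/z}\,\Delta z$. System (2) gives

$$\|d_x+d_z\|^2\le\frac{(2\mu s)^2}{(1-s)\mu}\le5\mu s^2,\qquad d_x^Td_z=D^2f(x)[\Delta x,\Delta x]\ge0.$$

Hence $d_x^Td_z\le\frac54\mu s^2$ and $\|d_x\|^2+\|d_z\|^2\le5\mu s^2$. The latter implies $\|d_xd_z\|\le\frac52\mu s^2$ and $\|\Delta x/x\|\le3s\le\frac1{4M}$.

Thus $x^{k+1}\in\mathcal F^0$, and Lemma 3.1 applies with $\Lambda\le\frac52M\mu s^2$. This proves the bounds on $\rho_k$. Finally, $x^{k+1}z^{k+1}=\mu_{k+1}e+d_xd_z+x^{k+1}\hat r$, so

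$$\Big\|\frac{x^{k+1}z^{k+1}}{\mu_{k+1}}-e\Big\|\le\frac{12}{11}\Big(\frac52+\frac{25}8M\Big)s^2\le s.$$

In particular $z^{k+1}>0$. Since $\theta_k$ is nondecreasing, the induction continues. □

The following lemma tells how much accumulated residual can be tolerated.

**Lemma 3.3** *In the setting of Lemma 3.2, if $\sum_{k<K}\rho_k\le\mu_K/8$, then $f(x^K)-f^*\le3n\mu_K$.*

*Proof* For $u\in\mathcal F$ put $g(u)=f(u)-f^*$ and $S_k(u)=e^T(u/x^k)\ge\|u/x^k\|$. We prove by induction on $k\le K$ that

$$S_k(u)\le 2g(u)/\mu_k+2n\qquad(u\in\mathcal F).\tag{4}$$

Convexity, (3) and Lemma 3.2 give

$$\tfrac{11}{12}\mu_kS_k(u)+g(x^k)\le g(u)+\tfrac{13}{12}n\mu_k+\sum_{i<k}\rho_i\big(S_i(u)+S_i(x^k)\big).$$

By (4) for the indices $i<k$, and since $\mu_i\ge\mu_K$, the last sum is at most $\frac14(g(u)+g(x^k))+\frac12n\mu_K$. Therefore

$$\tfrac{11}{12}\mu_kS_k(u)+\tfrac34g(x^k)\le\tfrac54g(u)+\tfrac{19}{12}n\mu_k.$$

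This yields (4) for $k$. With $k=K$ and an optimal $u$, it also yields $g(x^K)\le\frac{19}9n\mu_K$. □

**Theorem 3.1** *Let Assumptions 1–3 hold and $0<\epsilon\le n\mu_0$.*

1. *Use rule (H) with $\theta_0=\frac{\epsilon}{80Mn^2\mu_0}$ and $\theta_k=\theta_0\sqrt{\mu_0/\mu_k}$. Then Algorithm 2.3 returns an $\epsilon$-solution after at most $160Mn^2\mu_0/\epsilon$ iterations, each with one Hessian evaluation.*
2. *Use rule (R) with $\theta_k=\frac1{12M\sqrt n}$ and $N_k=\lceil\bar N\sqrt{\mu_k/\mu_0}\,\rceil$, where $\bar N=n(320\mu_0/\epsilon)^{2/3}$. Then it makes $O(Mn^{3/2}(\mu_0/\epsilon)^{2/3})$ evaluations and returns an $\epsilon$-solution with probability at least $0.9$.*

*Proof* For $k<K$ we have $\mu_k>\frac\epsilon{3n}$. So both schedules satisfy the hypothesis of Lemma 3.2, and $\mu_K\ge\frac\epsilon{4n}$. By Lemma 3.3, it suffices to have $\sum\rho_k\le\frac\epsilon{32n}$.

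In case 1, $\sqrt{\mu_{k+1}}\le\sqrt{\mu_k}-\frac12\theta_0\sqrt{\mu_0}$, so $K\le2/\theta_0$. Hence

$$\sum\rho_k\le\tfrac54MnK\theta_0^2\mu_0\le\frac\epsilon{32n}.$$

In case 2, write $\theta$ for the common update. Then

$$\mathbf E\sum\rho_k\le\tfrac52Mn\theta^2\mu_0\bar N^{-3/2}\sum_{k\ge0}(1-\theta)^{k/4}\le10Mn\theta\mu_0\bar N^{-3/2}\le\frac\epsilon{320n},$$

and Markov's inequality applies. The number of evaluations is at most $2K+2\bar N/\theta$. Here $K\le\lceil\theta^{-1}\log\frac{3n\mu_0}\epsilon\rceil=O(\bar N/\theta)$. □

Under (G) all $\rho_k$ vanish, and the same lemmas recover the known bound $O(M\sqrt n\log\frac{3n\mu_0}\epsilon)$.

## 4 Lower bounds

Multiplying $f$ by a positive constant preserves (1), so we take $\mu_0=1$ in the lemmas and proofs of this section.

The basic problem has a whole simplex of optimal solutions. We tilt this simplex toward or away from one vertex, without changing the gradient at the start or any Hessian seen by the algorithm.

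### 4.1 The basic problem

Let $q\ge2$ and $B\ge B_0:=500^2$ be integers with $qB\le n/2$. Split the coordinates into blocks $1,\dots,q$ of size $B$ and a block $0$ of size $\nu=n-qB$. For $u\in\mathbf R^n$, let $\bar u_j$ be its mean over block $j$. Write

$$\tau=\bar x_0,\qquad w_j=\bar x_j,\qquad W_j=1+w_j\qquad(1\le j\le q).$$

The equations $Ax=b$ state that consecutive coordinates within each block are equal and that $\sum_jw_j=q$. They are linearly independent. For $x\in\mathcal F^0$, the Cauchy–Schwarz inequality gives

$$\frac{|\bar u_0|}\tau\le\sqrt{\frac2n}\,\|u/x\|,\qquad\frac{|\bar u_j|}{w_j}\le\frac{\|u/x\|}{\sqrt B}.\tag{5}$$

Define

$$F(x)=\frac\nu2\,\tau^2\prod_{j=1}^q\Big(\frac{W_j}2\Big)^{-1/(2q)},\qquad\mathcal Z=\{x\in\mathcal F^0:\tfrac12\le\tau\le1\}.$$

**Lemma 4.1** *The function $F$ satisfies Assumption 2 with $x^0=z^0=e$, and it satisfies (1) with the constant $\frac14$. Moreover, $F\ge n\tau^2/4$ on $\mathcal F$, and*

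$$D^2F(x)[h,h]\ge\frac n{128}\Big(\bar h_0^2+\frac1q\sum_{j=1}^q\frac{\bar h_j^2}{W_j^2}\Big)\qquad(x\in\mathcal Z).\tag{6}$$

*Proof* If $Ah=0$, then $DF(e)[h]=\nu\bar h_0=e^Th$. So $\nabla F(e)-e$ lies in the range of $A^T$, as Assumption 2 requires. The numbers $W_j/2$ have arithmetic mean one on $\mathcal F$. Their product is therefore at most one, which gives $F\ge n\tau^2/4$.

Put $\eta_0=\bar h_0/\tau$ and $\eta_j=\bar h_j/W_j$, and define $\upsilon_0,\dots,\upsilon_q$ from $u$ in the same way. Let $\langle\cdot\rangle$ denote the mean over $1\le j\le q$, and set $E=\eta_0^2+\langle\eta^2\rangle$. The first three derivatives of $\log F$ are

$$l_1[h]=2\eta_0-\tfrac12\langle\eta\rangle,\qquad l_2[h,u]=-2\eta_0\upsilon_0+\tfrac12\langle\eta\upsilon\rangle,\qquad l_3[h,h,u]=4\eta_0^2\upsilon_0-\langle\eta^2\upsilon\rangle.$$

Using $2\eta_0\langle\eta\rangle\le\frac85\eta_0^2+\frac58\langle\eta\rangle^2$, we obtain

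$$D^2F[h,h]=F\big(2\eta_0^2-2\eta_0\langle\eta\rangle+\tfrac14\langle\eta\rangle^2+\tfrac12\langle\eta^2\rangle\big)\ge\tfrac18FE,$$

and (6) follows. Next, with $V=\max_{0\le j\le q}|\upsilon_j|$,

$$\begin{aligned}|D^3F[h,h,u]|&=\big|\,l_1[u]\,D^2F[h,h]+F\,(2l_1[h]\,l_2[h,u]+l_3[h,h,u])\big|\\&\le V\big(\tfrac52D^2F[h,h]+\tfrac{25}2FE\big)\le103\,V\,D^2F[h,h].\end{aligned}$$

By (5), $V\le\|u/x\|/500$, which proves (1) with the constant $\frac14$. □

### 4.2 A tilt that the queries do not detect

The next lemma is the main step. It passes from $0$ to a multiple of $W$ while staying affine near prescribed points. Each point is charged in proportion to its $W$-coordinate. This suits the basic problem, where the numbers $W_j$ have mean $2$ at every feasible point.

**Lemma 4.2** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $L$ be a positive integer, $\delta>0$, and let $(t_i,W^{(i)})$ be finitely many points of $\mathbf R\times(0,\infty)$ with $\delta\sum_iW^{(i)}\le c_1L$. Then there are $\ell\in[L/2,L]$ and a $C^\infty$ function $P(t,W)$ on $\mathbf R\times(0,\infty)$ such that:*

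1. *$P$ is affine near each $(t_i,W^{(i)})$.*
2. *$0\le P\le\ell W$. Also $P=0$ for $t\le-\delta W$, and $P=\ell W$ for $t\ge2L+\delta W$.*
3. *With $|h|_*^2=h_t^2+(W^{-2}+\delta^2)h_W^2$,*

$$|D^2P[h,h]|\le C_1\min\{W,\delta^{-1}\}\,|h|_*^2,\qquad|D^3P[h,h,u]|\le\frac{C_1}\delta\Big(|u_t|+\frac{|u_W|}W\Big)|h|_*^2.$$

*Proof* **Step 1: a piecewise affine transition.** Define $G(t,W)=0$ for $t\le0$ and $G(t,W)=W$ for $t\ge1$. For each integer $l$, put

$$G(t,W)=\min\{2^{l+1}t,\ W-2^l(1-t)\}\qquad\text{on }[0,1]\times[2^l,2^{l+1}].$$

This is McCormick's concave envelope [6] of $tW$ on the rectangle. It equals $tW$ on the boundary of the rectangle, so $G$ is continuous. We have $0\le G\le W$, and on each affine piece

$$|\partial_tG|\le2W,\qquad|\partial_WG|\le1.$$

The function $G$ is locally affine outside its *edges*, which are the sides of the rectangles and the diagonals $W=2^l(1+t)$, $0\le t\le1$. In the coordinates $(t,\log_2W)$, the edges are the integer vertical translates of four arcs, each of length at most $2$.

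For $s=0,\dots,L-1$, choose $(\alpha_s,\lambda_s)$ independently and uniformly in $[0,1]^2$, and let

$$G_s(t,W)=2^{-\lambda_s}G(t-2s-\alpha_s,\,2^{\lambda_s}W).$$

The function $G_s$ obeys the same bounds as $G$. It equals $0$ for $t\le2s$ and $W$ for $t\ge2s+2$.

**Step 2: avoiding the given points.** To a point $(t,W)$ attach the numbers $d=\delta W$ and $\sigma=d/(1+2d)$, and the box

$$\mathcal B(t,W)=[t-d,\,t+d]\times[W(1-\sigma),\,W(1+\sigma)].$$

Note that $\frac13\min\{d,1\}\le\sigma\le\min\{d,\frac12\}$. Let $\pi_s(t,W)$ be the probability that an edge of $G_s$ meets this box.

Since $|\log_2(1\pm\sigma)|\le d/\ln2$, this event requires $(t-2s-\alpha_s,\log_2W+\lambda_s)$ to lie within distance $2d$ of an edge of $G$ in logarithmic coordinates. That point is uniform on a unit square. For $d\le1$, only a bounded number of arcs come within distance $2$ of the square, and the $2d$-neighborhood of each has area $O(d)$. Hence $\pi_s\le C_0\min\{d,1\}$ for an absolute constant $C_0\ge1$.

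At most $d+2$ intervals $[2s,2s+2]$ meet $[t-d,t+d]$, and $\pi_s=0$ for all other $s$. As $(d+2)\min\{d,1\}\le3d$, we get

$$\sum_s\pi_s(t,W)\le3C_0\,\delta W.\tag{7}$$

Take $c_1=1/(12C_0)$, so that $\sum_s\sum_i\pi_s(t_i,W^{(i)})\le L/4$. Call $s$ *good* if $\sum_i\pi_s(t_i,W^{(i)})\le\frac12$. The number $\ell$ of good indices is at least $L/2$.

For each good $s$, condition $(\alpha_s,\lambda_s)$ on the event that no edge of $G_s$ meets any box $\mathcal B(t_i,W^{(i)})$. This event has probability at least $\frac12$, so conditioning at most doubles the probability of any event concerning $G_s$. From now on we use the conditioned distributions. The random function $Q=\sum_{s\text{ good}}G_s$ is then affine on every $\mathcal B(t_i,W^{(i)})$.

**Step 3: smoothing and averaging.** Fix a smooth even probability density $\chi$ supported in $[-\frac12,\frac12]^2$. With $d$ and $\sigma$ attached to $(t,W)$ as above, define

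$$(\mathcal SQ)(t,W)=\int Q\big(t+d\zeta_1,\ W(1+\sigma\zeta_2)\big)\chi(\zeta)\,d\zeta,\qquad P=\mathbf E\,\mathcal SQ.$$

The operator $\mathcal S$ preserves inequalities and reproduces affine functions. This gives assertion 2. For $(t,W)$ in a nonrandom neighborhood of $(t_i,W^{(i)})$, the integral samples only $\mathcal B(t_i,W^{(i)})$. This gives assertion 1.

**Step 4: the derivatives.** Fix $(t,W)$, with its $d$ and $\sigma$, and write nearby points as $(t+dp_1,\,W(1+\sigma p_2))$. In the coordinates $p$, the box is $[-1,1]^2$ and

$$(\mathcal SQ)(p)=\int\frac1{a_1a_2}\,\chi\Big(\frac{v_1-p_1}{a_1},\frac{v_2-p_2}{a_2}\Big)Q(v)\,dv,\qquad a_1=1+\sigma p_2,\quad a_2=\frac{a_1^2}{1+2\sigma^2p_2}.$$

Thus $\mathcal SQ$ and $P$ are smooth, and differentiation commutes with $\mathbf E$. Since $\sigma\le\frac12$, the $p$-derivatives of the kernel at $p=0$, up to order three, are bounded by an absolute constant. They vanish for $v$ outside the box.

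All but at most $d+2$ terms of $Q$ are affine on $\mathcal B(t,W)$. By Step 1, each remaining term oscillates there by at most $CW\min\{d,1\}$. So $Q$ is within $CWd$ of an affine function on the box. For $a+b\in\{2,3\}$, it follows that

$$|\partial_t^a\partial_W^b\mathcal SQ(t,W)|\le CWd\cdot d^{-a}(W\sigma)^{-b}.$$

This derivative is zero unless an edge meets $\mathcal B(t,W)$. By (7), that has probability at most $\min\{1,6C_0d\}\le C\sigma$. Put $\gamma=d/(W\sigma)=W^{-1}+2\delta$. Taking expectations, we obtain

$$|\partial_t^a\partial_W^bP|\le C\,d^{\,2-a-b}\,\gamma^{\,b-1}.$$

Consequently,

$$|D^2P[h,h]|\le\frac C\gamma(|h_t|+\gamma|h_W|)^2,\qquad|D^3P[h,h,u]|\le\frac C\delta\cdot\frac{|u_t|+\gamma|u_W|}{\gamma W}\,(|h_t|+\gamma|h_W|)^2.$$

Assertion 3 follows from $\gamma W\ge1$, $\gamma\ge\delta$ and $(|h_t|+\gamma|h_W|)^2\le6|h|_*^2$. □

### 4.3 Deterministic algorithms

Take $n\ge4B_0$, $B=B_0$ and $q=\lfloor n/(2B_0)\rfloor$. We now turn Lemma 4.2 into a pair of indistinguishable problems.

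**Lemma 4.3** *There is an absolute constant $c>0$ with the following property. Suppose that $M=1$ and $0<\epsilon\le cn$, or that $M\ge1$ and $0<\epsilon\le c\sqrt n$. Then there is an objective $f_0$ such that, for every set $\mathcal X\subset\mathcal Z$ of at most $cMn^2/\epsilon$ points, there are objectives $f_+$ and $f_-$ for which:*

1. *$f_0,f_+,f_-$ satisfy Assumptions 2 and 3, and they coincide near $x^0=e$.*
2. *$f_\pm-f_0$ is affine near each point of $\mathcal X\cup(\mathcal F^0\setminus\mathcal Z)$.*
3. *No point is an $\epsilon$-solution for both $f_+$ and $f_-$. No point with $w=e$ is an $\epsilon$-solution for $f_-$.*

*Proof* Choose

$$c_2=\frac1{2000C_1},\qquad C_2=\frac{1536B_0}{c_2},\qquad c=\frac{\min\{c_1,c_2\}}{64C_2},\qquad\delta=\frac{C_2\epsilon}{Mn^{3/2}}.$$

The hypotheses on $\epsilon$ give

$$\delta n\le\frac{c_2\sqrt n}{64},\qquad M\min\{\delta n,1\}\le1.\tag{8}$$

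Let $f_0=F+\delta^2\sum_j(w_j-1)^2$. This function is nonnegative, has the same gradient as $F$ at $e$, and satisfies (1) with the constant $\frac14$.

Since $\sum_jW_j=2q$ on $\mathcal F$, some index $j$ satisfies $\sum_{x\in\mathcal X}W_j(x)\le2|\mathcal X|$. Fix this $j$, and put

$$t=\sqrt n\,(\tfrac78-\tau),\qquad L=\lfloor\sqrt n/8\rfloor\ge\sqrt n/16.$$

Then $2\delta|\mathcal X|\le2cC_2\sqrt n\le c_1L$. So Lemma 4.2 applies to the points $(t(x),W_j(x))$, $x\in\mathcal X$. Define

$$f_\pm=f_0\pm\Phi,\qquad\Phi(x)=a\,P(t,W_j),\qquad a=c_2M\delta.$$

On $\mathcal F$ we have $W_j\le n$, so $\delta W_j<\sqrt n/8$ by (8). Hence $\Phi=0$ near feasible points with $\tau\ge1$, and $\Phi=a\ell W_j$ near those with $\tau\le\frac12$. Together with Lemma 4.2, this proves assertion 2 and the agreement near $e$.

It is now enough to check (1) on $\mathcal Z$. There a direction $h$ corresponds to $h_t=-\sqrt n\,\bar h_0$ and $h_W=\bar h_j$. By (5) and (6),

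$$|h|_*^2\le128\,D^2f_0[h,h],\qquad|u_t|+|u_W|/W_j\le3\|u/x\|.$$

Lemma 4.2 and (8) therefore give

$$|D^2\Phi[h,h]|\le\tfrac12D^2f_0[h,h],\qquad|D^3\Phi[h,h,u]|\le\tfrac M4\|u/x\|\,D^2f_0[h,h].$$

Thus

$$|D^3f_\pm[h,h,u]|\le\tfrac M2\|u/x\|\,D^2f_0[h,h]\le M\|u/x\|\,D^2f_\pm[h,h],$$

which proves assertion 1.

For assertion 3, evaluate $f_+$ at $\tau=0$, $w=e$, and evaluate $f_-$ at the vertex $\tau=0$, $w_j=q$. This gives

$$f_+^*\le2a\ell,\qquad f_-^*\le\delta^2q(q-1)-a\ell(q+1).$$

Let $\Delta=(q-1)(a\ell-\delta^2q)$. Using $q-1\ge n/(8B_0)$, $\ell\ge\sqrt n/32$ and (8), we find

$$\Delta\ge\frac n{8B_0}\cdot\frac{c_2M\delta\sqrt n}{64}=3\epsilon.$$

Since $f_++f_-=2f_0\ge0$, the two errors at any feasible point add up to at least $\Delta$. If $w=e$, then $f_-\ge-2a\ell$, so the error for $f_-$ alone is at least $\Delta$. □

**Theorem 4.1** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $M\ge1$. A deterministic Hessian-only algorithm that returns an $\epsilon$-solution of every problem satisfying Assumptions 1–3 has cost at least*

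$$\frac{c\,n^2\mu_0}\epsilon\quad\text{if }0<\epsilon\le cn\mu_0,\qquad\text{and at least}\qquad\frac{c\,Mn^2\mu_0}\epsilon\quad\text{if }0<\epsilon\le c\sqrt n\,\mu_0.$$

*Proof* The problem class grows with $M$, so we may take $M=1$ for the first bound. Run the algorithm on the objective $f_0$ of Lemma 4.3, and suppose that it makes at most $cMn^2/\epsilon$ evaluations. Let $\mathcal X$ be the set of its queries in $\mathcal Z$.

The objectives $f_+$ and $f_-$ give the same initial data and the same answers as $f_0$. By induction on the queries, the algorithm returns the same point for all three. That point fails to be an $\epsilon$-solution for $f_+$ or for $f_-$. □

Together with Theorem 3.1, this gives the complexity $\Theta(n^2\mu_0/\epsilon)$ for fixed $M$ in the first range, and $\Theta(Mn^2\mu_0/\epsilon)$ in the second.

### 4.4 Randomized algorithms

Against a randomized algorithm, the perturbation must be chosen before the queries are known. We use random signs, as in [3].

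**Theorem 4.2** *There are absolute constants $c'>0$ and $n_0'$ such that the following holds for $n\ge n_0'$, $M\ge1$ and $0<\epsilon\le\mu_0$. A randomized Hessian-only algorithm that returns an $\epsilon$-solution with probability at least $\frac23$ on every problem satisfying Assumptions 1–3 has cost at least $c'n(\mu_0/\epsilon)^{2/3}$.*

*Proof* Use the basic problem with $q=2$ and $B=\lfloor n/4\rfloor$, so that $w_1\in[0,2]$. For a small absolute constant $c_3\le1$, put

$$T=\lfloor c_3n\epsilon^{-2/3}\rfloor,\qquad a=50\epsilon\sqrt T,\qquad s=7-8\tau-\tfrac12w_1.$$

Fix a smooth probability density $\varphi$ with compact support in $(0,1)$, and independent uniform signs $\omega_1,\dots,\omega_T$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy

$$\psi''(s)=a\sum_{l=1}^T\omega_l\,\varphi(Ts-l+1).$$

The objective is $f=F+\psi(s)$. It equals $F$ near $e$, and each of its Hessians depends on at most one sign.

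Strictly feasible points with $0\le s\le1$ lie in $\mathcal Z$. There (5) and (6) give $n\,(Ds[h])^2\le C\,D^2F[h,h]$ and $|Ds[u]|\le Cn^{-1/2}\|u/x\|$. Hence

$$|D^2(f-F)[h,h]|\le\frac{Ca}nD^2F[h,h],\qquad|D^3(f-F)[h,h,u]|\le\frac{CaT}{n^{3/2}}\|u/x\|\,D^2F[h,h].$$

We have $a\le50\sqrt n$ and $aT\le50(c_3n)^{3/2}$. For small $c_3$ and large $n$, the two coefficients are at most $\frac12$ and $\frac14$. As in Lemma 4.3, $f$ then satisfies (1) with $M=1$.

On $\mathcal F$ we have $|\psi(s)|\le7a$. A point with $\tau\ge\frac12$ therefore has error at least $n/16-14a$, which exceeds $\epsilon$ for large $n$. For $\tau\le\frac12$ we have $s\ge2$, and so

$$f=F-8\beta\tau-\tfrac12\beta(w_1-1)+\beta_0,\qquad\beta=\frac aT\sum_l\omega_l,$$

with $\beta_0$ independent of $x$. Thus $f^*\le\beta_0-|\beta|/2$. If $\tau\le\frac12$ and $\beta(w_1-1)\le0$, then $F\ge n\tau^2/4$ gives

$$f-f^*\ge\frac{|\beta|}2-\frac{64\beta^2}n\ge\frac{|\beta|}4,$$

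since $|\beta|\le a\le n/256$ for large $n$. The output therefore fails whenever it satisfies $\beta(w_1-1)\le0$ and $|\sum_l\omega_l|\ge\sqrt T/10$.

Suppose that the cost is at most $T/10^4$, and fix the random seed of the algorithm. By revealing extra signs, we may assume that exactly $\lfloor T/10^4\rfloor$ distinct signs are read. By Chebyshev's inequality, their sum has modulus at most $\sqrt T/10$ with probability at least $0.99$.

Given what has been read, the output is fixed and the other signs are independent and uniform. For large $T$, the central limit theorem shows that their sum exceeds $\sqrt T/5$ in a prescribed direction with probability at least $0.41$. So the failure probability exceeds $0.4$ for every seed. Averaging over the seed, some fixed sign vector makes the algorithm fail with probability greater than $\frac13$. □

The hard objectives in this section are infinitely differentiable. Both lower bounds hold, with the same proofs, if each evaluation returns all derivatives of order at least two.

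## 5 Examples

Both examples concern the iteration of [1], that is, rule (H) with a constant $\theta$, continued indefinitely.

**Problem 1** Minimize $\varphi(x_1)+\varphi(x_2)$ subject to $x_1=x_2\ge0$, where $\varphi(s)=s\ln s$ or $\varphi(s)=s^4-4s$. The second objective is a convex polynomial on $\mathbf R^2$. Start at any center and use the default $\theta=\frac1{2\sqrt n}$.

By symmetry $y^k=0$, and $x^k,z^k,r^k$ may be treated as scalars. Since $\varphi'''$ has a constant sign on $(0,\infty)$, the residuals $r^k$ cannot cancel. The first step is nonzero, so (3) gives

$$|\varphi'(x^k)-z^k|\ge|r^0|>0\qquad(k\ge1).$$

By [1, Lemmas 3.3, 3.5 and 3.6], the iterates stay positive and $x^kz^k\to0$. If a subsequence of $x^k$ converged to the minimizer, which is positive, then both $z^k$ and $\varphi'(x^k)$ would tend to zero along it. Hence the iterates stay at a positive distance from the solution.

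The entropy experiment in [1] is consistent with this effect. It reports $x_i=0.5$, $z_i=0$ and $y_i=0.320702$, whereas dual feasibility requires $y_i=1-\ln2\approx0.306853$.

**Problem 2** Let $n\ge4B_0$, $M=\mu_0=1$, and fix any $\theta\in(0,1)$. Put $\epsilon=c\min\{n,\,n^2\theta/5\}$ and run the iteration on the objective $f_0$ of Lemma 4.3.

Substitution in (2) shows that $x_i^k=z_i^k=\tau_k$ on block $0$, while $x_i^k=1$ and $z_i^k=\mu_k$ on the other blocks. Here

$$\tau_0=1,\qquad\tau_{k+1}=\tfrac12\Big(\tau_k+\frac{\mu_{k+1}}{\tau_k}\Big).$$

Thus $\sqrt{\mu_k}\le\tau_k\le1$ and $\tau_{k+1}\le\frac12(\tau_k+\sqrt{\mu_{k+1}})$. For $k\ge\lceil3/\theta\rceil$ we have $\sqrt{\mu_k}<\frac14$, so $\tau_k<\frac12$ for $k>\lceil3/\theta\rceil$. At most $5/\theta\le cn^2/\epsilon$ iterates therefore lie in $\mathcal Z$.

Take these iterates as $\mathcal X$. The run on $f_-$ is then the same as the run on $f_0$, and it has $w=e$ throughout. By Lemma 4.3,

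$$f_-(x^k)-f_-^*>c\min\{n,\,n^2\theta/5\}\qquad\text{for every }k.$$

For both updates used in [1], $\theta=\frac1{2\sqrt n}$ and $\theta=\frac1{\sqrt n}$, the error never falls below a fixed fraction of the initial duality gap, although $(x^k)^Tz^k\to0$.

## 6 Conclusion

We have determined the deterministic Hessian-only complexity of LCCO under condition (1), with a central start and strictly feasible queries. For large $n$ and $\epsilon\le c\sqrt n\mu_0$, it is $\Theta(Mn^2\mu_0/\epsilon)$. The full-Newton iteration of [1], with suitable barrier updates, is therefore optimal up to a constant factor among deterministic algorithms that use the same information. A logarithmic dependence on $1/\epsilon$ needs further information, such as the gradients used by rule (G).

Our constants are large and have not been optimized. Two questions remain open: the dependence on $M$ for $\epsilon>c\sqrt n\mu_0$, and the factor $\sqrt n$ between the randomized bounds for fixed $M$.
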